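# A Short Proof of the Sample and Switching Bounds for Multi-Fidelity Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-fidelity reinforcement learning (MFRL) moves an agent along a chain of simulators so that cheap samples can replace expensive ones. Cutler, Walsh, and How showed that each run at a level uses polynomially many samples, and that the level changes at most $D+2D|\Sigma|$ times for $D$ simulators with $|\Sigma|$ parameters each. Their proof calls on the sample complexity theory of KWIK-Rmax. We give a short proof from the definition of a KWIK learner alone. The two stated bounds take one paragraph each. The bound on suboptimal steps, previously imported, follows from a geometric series and Markov's inequality. Small examples show that one line of the published pseudocode needs correcting, and that two optimality claims made within the published proof do not hold in general.**

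***Index Terms*—Reinforcement Learning, Multi-Fidelity Simulation, Sample Complexity, KWIK Learning**

## I. INTRODUCTION

Experience on a physical robot is expensive, and simulated experience is inexact. The MFRL algorithm of Cutler, Walsh, and How [1] balances the two by keeping a "Knows What It Knows" (KWIK) model at each level of a simulator chain. The agent climbs the chain when it stops meeting unknown state/action pairs. It descends when a cheaper simulator still has something to teach it.

The main guarantee for MFRL is Theorem 3 of [1]. It states that the samples used in a run at one level are polynomial in $|\Sigma|$, $1/\epsilon$, $1/\delta$, and $1/(1-\gamma)$, and that there are at most $D+2D|\Sigma|$ level changes. Its proof combines counting with the KWIK-Rmax theorem [3] and a generic exploration theorem [4]. Those results rest on an auxiliary known-state MDP, a simulation lemma, a truncated horizon, and a concentration bound for escape events.

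None of these tools is needed. Our contributions are (1) a self-contained proof of the theorem for general KWIK learners, (2) an elementary replacement for the imported bound on suboptimal steps, and (3) examples that mark the limits of the result.

Two points of interpretation are necessary, since the switching bound is false without either.

- On an ascent, the change flag of the level being *entered* is cleared. The bandit algorithm of [1] does this, but its general pseudocode clears the flag of the level being left.
- A flag is raised only when a parameter is learned. This is the premise of the count in [1], and we state it as Assumption 1. For learners that violate it, we obtain the same bound with the KWIK bound in place of $|\Sigma|$.

## II. RELATED WORK

The closest work is [1] and its conference version [2], and we know of no other proof of the theorem. Later variants based on Gaussian processes were evaluated empirically [5]. Both of our counting ideas come from [1]: unknown pairs cannot be far apart within a run, and each descent requires something newly learned. That proof treats upward and downward exits separately and compares the known sets of adjacent levels. By contrast, we use one monotone quantity for all exits and make no such comparison.

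Comparing an agent with its optimistic plan until it leaves the known region goes back to Kearns and Singh [6] and Kakade [7]. Generic versions appear in [4], [8], and versions for KWIK learners in [3], [9]. We keep this comparison. The usual argument then fixes a horizon and bounds the number of steps at which escape within that horizon is likely. We instead sum the discount factor at the time of escape over all steps. Summing discounted errors along a trajectory is itself familiar from regret analysis, e.g. [10].

Finally, Mann and Choe [11] studied exploration with transferred action values under an admissibility condition on those values. Our bound on suboptimal steps likewise depends on how far the transferred values fall below the true ones.

## III. BACKGROUND AND ASSUMPTIONS

### A. Reinforcement Learning and Simulator Chains

The simulators $\Sigma_1,\dots,\Sigma_D$ are Markov decision processes (MDPs), and $\Sigma_D$ is the real world. As in [1, Sec. V-C], they share their states, actions, and discount factor $\gamma<1$, and rewards lie in $[0,R_{\max}]$. Each is described by at most $|\Sigma|$ parameters.

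For a pair $x=(s,a)$, write $R(x)$ for the mean reward and $TV(x)=\sum_{s'}T(x,s')V(s')$. The optimal values satisfy $Q^*=R+\gamma TV^*$ and $V^*(s)=\max_aQ^*(s,a)$. The chain is *optimistic* if $Q^*_{d+1}\le Q^*_d+\beta_d$ for given tolerances $\beta_d\ge0$. Put $\beta_0=0$ and

$$\bar V=\frac{R_{\max}}{1-\gamma}+\sum_{d<D}\beta_d .$$

Tolerances above $R_{\max}/(1-\gamma)$ are never needed, and without them $\bar V\le DR_{\max}/(1-\gamma)$.

### B. The KWIK Framework

A KWIK learner [3] answers each query with a prediction or with $\perp$, and it is trained only on inputs where it answered $\perp$. Except with a prescribed probability $\bar\delta$, all its predictions have a prescribed accuracy and it is trained only polynomially often. This holds for adaptively chosen inputs. As in KWIK-Rmax, the guarantee covers the planner's queries, and queries alone do not alter the learner.

Each level has a learner that predicts rewards in $[0,R_{\max}]$ and a learner that predicts transition distributions. A pair is *known* at that level if neither answers $\perp$. We use the parameters of [1], with $m$ standing for its $m_{known}$, taken to be a positive integer:

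$$\bar\epsilon=\frac{\epsilon}{4(D+1)},\qquad \bar\delta=\frac{\delta}{4(D+2D|\Sigma|)},\qquad m=\left\lceil\frac1{1-\gamma}\ln\frac{4R_{\max}}{\bar\epsilon(1-\gamma)}\right\rceil .$$

We measure $\bar\epsilon$ in units of value, so the accuracy requested at known pairs is

$$|\hat R(x)-R(x)|+\bar V\,\|\hat T(x,\cdot)-T(x,\cdot)\|_1\le\eta:=(1-\gamma)\bar\epsilon. \tag{1}$$

Let $B$ bound the sum of the two KWIK bounds at any level. It is polynomial in $|\Sigma|$, $1/\epsilon$, $1/\delta$, $1/(1-\gamma)$, $D$, and $\bar V$.

Let $G$ be the event that all $2D$ learners meet their guarantees. Each learner follows a single protocol over the whole execution, so $\Pr(G)\ge1-2D\bar\delta\ge1-\delta/2$. On $G$, condition (1) always holds, and each level takes at most $B$ steps at unknown pairs.

### C. Discoveries

A *discovery* is a step whose training sample turns some answer $\perp$ into a prediction.

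**Assumption 1.** *Each discovery settles a new parameter, so each level has at most $|\Sigma|$ discoveries.*

The tabular and dynamic Bayesian network learners of [1] satisfy this automatically. For them, a discovery requires some table row to reach its sample threshold, which each row does only once. For arbitrary KWIK learners, each level has at most $B$ discoveries on $G$.

## IV. MULTI-FIDELITY REINFORCEMENT LEARNING

### A. The MFRL Algorithm

Set $\hat Q_0\equiv R_{\max}/(1-\gamma)$. The *heuristic* at level $d$ is $H_d=\hat Q_{d-1}+\beta_{d-1}$. With $\hat V_d(s)=\max_a\hat Q_d(s,a)$, the procedure PLAN$(d)$ solves

$$\hat Q_d(x)=\begin{cases}\hat R(x)+\gamma\hat T\hat V_d(x)&\text{if $x$ is known at some level}\ge d,\\ H_d(x)&\text{otherwise.}\end{cases}\tag{2}$$

The predictions come from the highest level at which $x$ is known. Induction on $d$ gives $0\le\hat Q_d\le R_{\max}/(1-\gamma)+\sum_{i<d}\beta_i\le\bar V$.

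---

**Algorithm 1** MFRL (after [1, Alg. 2])

Start with $d=1$, $c=0$, and all flags down, and call PLAN$(1)$. In each *round*, at the current state $s$:

1. Choose $a$ to maximize $\hat Q_d(s,a)$, breaking ties by a fixed rule. Put $x=(s,a)$.
2. *Descent.* If $d>1$, flag $d$ is up, and $x$ is unknown at level $d-1$, then set $d:=d-1$ and $c:=0$, call PLAN$(d)$, and end the round.
3. *Step.* Execute $x$ in $\Sigma_d$. If $x$ was known at level $d$, set $c:=c+1$. Otherwise set $c:=0$ and train the learners that answered $\perp$. After a discovery, raise flag $d$ and call PLAN$(d)$.
4. *Ascent.* If $d<D$ and $c=m$, then set $d:=d+1$ and $c:=0$, lower the flag of this new level, and call PLAN$(d)$.

---

A *run* is a maximal sequence of consecutive rounds at one level. It may begin at any state. Following the prose of [1], we replan after every discovery, whereas its pseudocode tests only the pair just sampled. These rules agree for tabular learners, and parts 1 and 2 of Theorem 1 below hold under either.

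### B. Examples

In each example $D=2$, $\beta_1=0$, $\gamma=1/2$, and ties go to the first action. Everything to be learned is deterministic, and the learners memorize a pair after one visit.

*Example 1 (the flag and Assumption 1).* Take states $0,\dots,n$ with $n\ge1$, one action, and zero rewards. State $s$ moves to $\min(s+\theta,n)$, where $\theta=0$ in $\Sigma_1$ and $\theta=1$ in $\Sigma_2$. Runs begin at $0$.

At level 2 the agent discovers state $0$, reaches state $1$, and descends. Level 1 never sees state $1$, and it returns control after $m$ steps. The pseudocode printed in [1] never lowers flag 2, so the agent keeps descending from state $1$ forever.

Under Algorithm 1, each of the $n+1$ discoveries at level 2 causes one descent, giving $2n+3$ level changes. Yet the single parameter $\theta$ describes either simulator, and memorization has a polynomial KWIK bound when $n=\lceil1/\epsilon\rceil$. A switching bound in terms of $|\Sigma|$ therefore needs Assumption 1.

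*Example 2 (the heuristic).* Take one state, three actions, and $R_{\max}=4$. The rewards are $(0,4,1)$ in $\Sigma_1$ and $(2,0,1)$ in $\Sigma_2$. The chain is optimistic, because $Q_1^*=(4,8,5)$ and $Q_2^*=(4,2,3)$. Table I traces the execution, which is the same under either flag rule.

TABLE I: The runs in Example 2.

| Level | Actions learned | Last plan | Outcome |
|---|---|---|---|
| 1 | 1, 2 | $(4,8,8)$ | ascent |
| 2 | 2 | $(4,4,8)$ | descent |
| 1 | 3 | $(1,1,2)$ | ascent |
| 2 | 3 | $(1,1,2)$ | action 3 forever |

The final policy has value $2$, while the optimum is $4$. Mixing the two levels' models in (2) has destroyed optimism. Thus the KWIK-Rmax guarantee, invoked in the proof in [1], does not carry over without a condition on the heuristic.

*Example 3 (the ascent test).* Let $\Sigma_1=\Sigma_2$, with $R_{\max}=1$ and transitions known in advance. At the initial state $s$, both of two actions pay $0$ and lead with equal probability to $s$ or to an absorbing state. In the absorbing state they pay $0$ and $1$.

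With probability $2^{-(m+2)}$, the agent remains at $s$ for $m+2$ steps. It then ascends with a policy of value $0$, although $V^*(s)=2/3$. Since $m$ does not depend on $\delta$, the test $c=m$ does not certify near-optimality with confidence $1-\delta$. The proof in [1] argues for such a certificate, but the theorem neither states nor needs it.

### C. Theoretical Analysis

The last run at level $D$ never ends, so its raw length cannot be bounded. Samples used there could mean those given to the learners, those taken before the convergence test is met, or those taken while behaving suboptimally. We treat all three.

For a round $t$ at level $D$, let $s_t$ be the state and $\pi_t$ the greedy policy. The *deficit* of the current heuristic is

$$\Delta_t=\max\Big\{0,\ \sup_x\big(Q_D^*(x)-H_D(x)\big)\Big\}.$$

**Theorem 1.** *Algorithm 1 has the following properties, of which the last two hold together with probability at least $1-\delta$.*

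1. *Under Assumption 1, the level changes at most $(D-1)(2|\Sigma|+1)<D+2D|\Sigma|$ times.*
2. *Every run takes at most $m(B+1)$ steps with $c<m$. Below level $D$, these are all the steps of the run.*
3. *Over all runs at level $D$, the learners use at most $B$ samples, and all but*
$$N=\frac{4\bar V(2B+1)}{\epsilon\delta(1-\gamma)}$$
*steps satisfy $V_D^{\pi_t}(s_t)\ge V_D^*(s_t)-\Delta_t-3\epsilon/4$.*

All proofs are in the Appendix. Without Assumption 1, part 1 holds on $G$ with $B$ in place of $|\Sigma|$.

Parts 1 and 2 are the two bounds of [1, Thm. 3]. The count in part 2 equals the count $B(m-1)+m$ of [1] plus the $B$ steps at unknown pairs. Neither part uses the planner, the accuracy of the predictions, or the optimism of the chain.

Part 3 replaces the imported KWIK-Rmax theorem. It gives $\epsilon$-optimality whenever $\Delta_t\le\epsilon/4$, and Example 2 shows that $\Delta_t$ cannot be deleted. It also holds with $V_D^{\pi_t}(s_t)$ replaced by the learning agent's own expected discounted reward over the rest of the run.

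Two refinements follow, and the theorem depends on neither. The first shows that the argument also yields logarithmic dependence on $1/\delta$.

**Property 1.** *Part 3 also holds with $N=B+\dfrac{4\bar V\,(2B+\ln(4/\delta))}{\epsilon(1-\gamma)}$.*

The second repairs the failure in Example 2. Put $\tilde Q_0=\hat Q_0$. Let $\tilde Q_d$ solve (2) using only the predictions of level $d$, with the heuristic $\tilde Q_{d-1}+\beta_{d-1}$ at pairs unknown at that level.

**Property 2.** *Suppose the chain is optimistic and $H_D$ is set to $\tilde Q_{D-1}+\beta_{D-1}$ on each entry to level $D$. Then Theorem 1 still holds, and with probability at least $1-\delta$, all but $N$ real-world steps are $\epsilon$-optimal.*

## V. CONCLUSIONS

The efficiency of MFRL follows from its control flow and the definition of a KWIK learner. Each descent is paid for by a discovery, and each step at an unknown pair delays the ascent by at most $m$ steps. In the real world, each interruption of the plan accounts for a total discounted weight of at most $1/(1-\gamma)$. Near-optimality also requires an optimistic heuristic, which can be secured by keeping higher-level data out of the values passed to the real world.

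## APPENDIX

*Proof of Theorem 1:*

*Part 1.* Fix $d>1$. Crossings between levels $d-1$ and $d$ alternate in direction, starting upward. An upward crossing lowers flag $d$, and the next downward crossing needs it raised, so a discovery at level $d$ lies between them. If that level has at most $K$ discoveries, there are at most $2K+1$ crossings. Take $K=|\Sigma|$ and sum over the $D-1$ boundaries.

*Part 2.* Let $u$ count the steps at unknown pairs so far in the run, and put $\Phi=mu+\min(c,m)$. Each step either increments $c$, or increments $u$ and resets $c$. Hence $\Phi$ never decreases, and it gains at least $1$ at each step taken with $c<m$. It starts at $0$, and on $G$ it never exceeds $m(B+1)$. Below level $D$, the run ends as soon as $c=m$.

*Part 3.* The bound of $B$ samples holds on $G$ by definition. For the rest, drop the subscript $D$. Let $Q_t$ and $V_t$ be the planned level-$D$ values at the start of round $t$, let $x_t$ be the chosen pair, and let $E_t$ denote expectation given the history up to that choice.

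*(a) The plan is nearly optimistic.* Consider a round $t$ at level $D$. On $G$, by (1) and (2), each pair that was known at the latest call of PLAN$(D)$ satisfies

$$|Q_t(x)-R(x)-\gamma TV_t(x)|\le\eta. \tag{3}$$

This includes every pair known now, since each discovery triggers a call. All other pairs have $Q_t(x)=H(x)$. Let $g=\sup_x(Q^*(x)-Q_t(x))$, so that $V^*-V_t\le g$. The two cases give $g\le\max(\eta+\gamma g,\Delta_t)$. Therefore, on $G$,

$$V^*-V_t\le g\le\max(\bar\epsilon,\Delta_t). \tag{4}$$

*(b) The agent earns its planned value until interrupted.* Call a level-$D$ round *quiet* if it executes a known pair satisfying (3), and an *interruption* otherwise. This is determined before the round's sample is drawn. On $G$ there are at most $2B$ interruptions: at most $B$ steps at unknown pairs and, by the proof of part 1, at most $B$ descents.

For a level-$D$ round $t$, let $t+\tau_t$ be the first interruption at or after $t$, with $\tau_t=\infty$ if there is none. Put $W_t=E_t[\gamma^{\tau_t}]$, where $\gamma^0=1$ and $\gamma^\infty=0$. A quiet round $j$ changes neither the level nor the plan, and it satisfies

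$$V_j(s_j)=Q_j(x_j)\le\eta+R(x_j)+\gamma E_j[V_j(s_{j+1})].$$

Iterate this from round $t$ for $\min(\tau_t,n)$ rounds and let $n\to\infty$. Bounded convergence gives

$$V_t(s_t)\le E_t\Big[\sum_{k<\tau_t}\gamma^k\big(\eta+R(x_{t+k})\big)+\gamma^{\tau_t}\bar V\Big]\le\bar\epsilon+V^{\pi_t}(s_t)+\bar VW_t. \tag{5}$$

The last inequality holds because the agent follows $\pi_t$ until the interruption and rewards are nonnegative. It holds equally with the agent's own return in place of $V^{\pi_t}(s_t)$. Note that (5) involves no conditioning on $G$.

Since $\bar\epsilon\le\epsilon/8$, (4) and (5) give the claimed inequality on $G$ whenever $W_t\le\epsilon/(2\bar V)$.

*(c) Few rounds have large $W_t$.* Let $I$ be the set of level-$D$ rounds preceded by at most $2B$ interruptions. Group the rounds of $I$ with finite $\tau_t$ by the interruption $t+\tau_t$. There are at most $2B+1$ groups, and the values of $\tau_t$ within a group are distinct. Hence, on every trajectory,

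$$\sum_{t\in I}\gamma^{\tau_t}\le\frac{2B+1}{1-\gamma}.$$

Membership of $t$ in $I$ is determined at the start of round $t$, so $E\big[\sum_{t\in I}W_t\big]$ obeys the same bound. By Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_{t\in I}W_t\le\frac{2(2B+1)}{\delta(1-\gamma)}.$$

In that case at most $N$ rounds of $I$ have $W_t>\epsilon/(2\bar V)$. On $G$, the set $I$ contains every level-$D$ round. Both events hold together with probability at least $1-\delta$. ■

*Proof of Property 1:* Only step (c) changes. Put $Y_t=2-W_t$ at level $D$ and $Y_t=2$ elsewhere, so that $1\le Y_t\le2$. In a quiet round $W_t=\gamma E_t[W_{t+1}]$, and hence

$$E_t[Y_{t+1}]\le Y_t-(1-\gamma)W_t\le Y_t\,e^{-(1-\gamma)W_t/2}.$$

At an interruption $Y_{t+1}\le2Y_t$, and below level $D$ we have $Y_{t+1}\le Y_t$. Let $n_t$ count the interruptions before round $t$, and let $S_t$ sum $W_j$ over the quiet rounds $j<t$. Then

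$$Z_t=Y_t\,2^{-n_t}e^{(1-\gamma)S_t/2}$$

is a nonnegative supermartingale with $Z_1\le2$. For such a process, Ville's inequality [12] states that $\Pr(\sup_tZ_t\ge\lambda)\le E[Z_1]/\lambda$. Take $\lambda=4/\delta$. With probability at least $1-\delta$, the event $G$ holds and

$$S_t\le\frac{2(2B+\ln(4/\delta))}{1-\gamma}\quad\text{for all }t.$$

Dividing by $\epsilon/(2\bar V)$ bounds the number of quiet rounds with $W_t>\epsilon/(2\bar V)$. On $G$, at most $B$ level-$D$ steps are not quiet. ■

*Proof of Property 2:* The proof of Theorem 1 applies to any heuristic $H_D$ with values in $[0,\bar V]$ that is fixed on entry to each run. Put $e_d=\sup_x\big(Q_d^*(x)-\tilde Q_{d-1}(x)-\beta_{d-1}\big)$, so that $e_1\le0$. On $G$, optimism of the chain and the argument for (4), applied at level $d$, give

$$e_{d+1}\le\sup_x\big(Q_d^*(x)-\tilde Q_d(x)\big)\le\max(\bar\epsilon,e_d).$$

By induction $e_D\le\bar\epsilon$, so $\Delta_t\le\bar\epsilon<\epsilon/4$. ■
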